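# The Sample Cost of Bounded Memory in Q-Learning for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal stopping with a linear basis of dimension $d$, the least squares Q-learning estimate solves a nonlinear equation that involves every observed transition. We ask how many more samples are needed by an algorithm that reads its data once and keeps little of it. We assume bounded costs and features, and a chain that returns to a known state in bounded time, so that the trajectory splits into independent episodes.

Consider the estimate computed from a Poisson number of episodes with mean $n$. On the event that its Gram matrix is bounded below, its distribution can be reproduced to any prescribed accuracy from $\tilde O(dn)$ episodes read once. The number of episodes stored is polynomial in $d$, up to logarithms. The horizon and the conditioning enter both counts only through logarithms. The algorithm takes exponential time, or polynomial time if the least squares equation is given random weights close to one.

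Conversely, every algorithm whose memory is polynomial in $d$ can need $\tilde\Omega(d^{1/3})$ times as many samples as the least squares estimate. This holds even when the horizon is polynomial in $d$ and the Q-function lies in the span of a well-conditioned basis.

## I. Introduction

A Markov chain $\{X_n\}$ is observed until a decision is made to stop. A cost $c(X_n)$ is paid at each step before stopping, and a cost $c_s(X_n)$ on stopping. Costs are discounted by $\beta\in(0,1)$, and $H=1/(1-\beta)$ is called the horizon. It is optimal to stop when $c_s\le Q^*$, where $Q^*$ is the unique bounded solution of
$$
Q^*(x)=c(x)+\beta\,\mathsf E[\min(c_s(X_1),Q^*(X_1))\mid X_0=x]. \tag{1}
$$

### A. Definitions & Problem Setup

The Q-function is approximated by $Q^\theta=\theta^{\mathsf T}\psi$, with $\theta\in\mathbb R^d$. The chain starts at a state $x^\bullet$ to which it keeps returning. An *episode* $e=(x_0,\dots,x_\tau)$ is the path between consecutive visits to $x^\bullet$. Episodes are i.i.d., with an unknown law $\mathcal D$. Define
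$$
f_e(\theta)=\sum_{i<\tau}\psi(x_i)\big[c(x_i)+\beta\min(c_s(x_{i+1}),Q^\theta(x_{i+1}))-Q^\theta(x_i)\big].
$$
The root $\theta^*$ of $\mathsf E f_e(\theta)=0$ is the solution of the projected Bellman equation studied in [1]–[4].

### B. Objective

Given a batch of episodes with weights $w_e$, the *least squares estimate* $\hat\theta$ solves
$$
\sum_e w_e f_e(\hat\theta)=0. \tag{2}
$$
With $w_e\equiv1$, it is the fixed point of the least squares Q-learning iteration of Yu and Bertsekas [4] on a frozen data set. The Gram matrix of the batch is $\hat\Sigma=\sum_e\sum_{i<\tau}\psi(x_i)\psi(x_i)^{\mathsf T}$.

If stopping is forbidden, (2) is linear, and $d^2+d$ running sums determine $\hat\theta$ [5]. Nothing is lost by discarding the data. With stopping, the branch of each minimum depends on $\hat\theta$, which is unknown when the transition arrives.

A *one-pass* algorithm reads episodes in order and cannot revisit one unless it has stored it. Our objective is to bound the number of samples that a one-pass algorithm with small memory needs in order to do as well as $\hat\theta$.

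### C. Literature Survey

Tsitsiklis and Van Roy [2] introduced Q-learning for this problem, and finite-time bounds appear in [6]. Choi and Van Roy [3] added a matrix gain. Chen, Devraj, Bušić and Meyn [1] studied Zap Q-learning, which stores $O(d^2)$ numbers and is designed to have optimal asymptotic covariance. They prove its convergence under a density condition, assuming bounded iterates. They also report that the method of [4] needs too much computation and storage to implement. The question here is what avoiding that storage costs at finite sample size.

One-pass methods that compete with batch estimates are known for smooth convex problems [7], least squares [8] and policy evaluation [9]. Their guarantees take effect after a number of samples polynomial in a condition number or in $H$. Cutting-plane methods can be run on fresh samples [10], with an additive guarantee on the objective. We know of no earlier one-pass method that reproduces the distribution of a general monotone estimating equation's root with only logarithmic dependence on conditioning.

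Memory–sample lower bounds are known for parity [11] and for linear prediction [12]–[14]. They concern memory up to order $d^2$, and so do not constrain matrix gain methods with a few more bits to spare. Tradeoffs between passes and memory for worst-case linear programs appear in [15].

Several ideas used below are borrowed:

- resampling data conditionally on additive statistics [16];
- adjusting weights to match known totals [17];
- ellipsoidal outlier removal [18], and counting dissociated characters [19];
- controlling adaptivity through the length of a transcript [20];
- for the lower bound, Nemirovski's chain of hidden directions [21], pointer chasing [22], and the planted needle problem [23].

### D. Contributions

1. Passes can be traded for samples. Any $R$ adaptively chosen bounded sums over a Poisson batch of mean size $n$ can be simulated in one pass, from $\tilde O(Rn)$ samples and with small memory (Theorem 3.3). The factor $R$ is necessary up to a logarithm.
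2. For bounded regenerative stopping problems, the least squares estimate can therefore be simulated from $\tilde O(dn)$ episodes, on the event that $\hat\Sigma$ is bounded below (Theorem 3.4). No density, margin or realizability condition is needed.
3. A factor $d^{1/3}$, up to logarithms, is unavoidable for every polynomial memory bound (Theorem 3.5). In particular, no matrix gain algorithm of polynomial precision matches (2) on all stopping problems.

Section II describes the algorithm and Section III states the results. Sections IV and V contain the upper and lower bound arguments, and Section VI concludes. The lemmas are proved in the Appendix.

## II. One-Pass Q-Learning for Optimal Stopping

### A. Notation

A *query procedure* chooses functions $\varphi_1,\dots,\varphi_R$ from episodes to $[-1,1]^d$. It receives an answer $t_r$ to each, and $\varphi_r$ is determined by $t_1,\dots,t_{r-1}$. Write $\Phi_r=(\varphi_1,\dots,\varphi_r)$ and $k=Rd$.

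Fix $n\ge1$ and $\zeta,\eta,\delta\in(0,\frac12]$, with $1/\zeta$ an integer. For a sufficiently large absolute constant $A$, set
$$
B=\Big\lceil A\,k\log\frac{2nk}{\zeta\eta\delta}\Big\rceil .
$$
A *batch* consists of $q$ independent groups $D_1,\dots,D_q$. Each holds a Poisson number of i.i.d. episodes, with mean $n_0=n/q$. Queries are answered in one of two modes.

**Mode U (unweighted).** Here $q=B^{12}$ and all weights are one. The answer $t_r$ is the sum over the batch of $\varphi_r(e)$, with each coordinate of each term rounded to a multiple of $\zeta$.

**Mode W (weighted).** Here $q=\lceil B^5/\eta^2\rceil$ and $\sigma=\eta/\sqrt B$. The batch includes a standard Gaussian vector $g\in\mathbb R^q$, and every episode of $D_b$ has weight $w_b=1+\sigma g_b$. With independent standard Gaussian vectors $\xi_r$,
$$
t_r=\sum_b w_b\sum_{e\in D_b}\varphi_r(e)+\zeta\xi_r .
$$

In mode U the algorithm represents the rounded values as integers modulo $\lceil 20n/(\zeta\delta)\rceil+1$. Then $\Phi_r$ takes values in a finite abelian group $G$ with $|G|\le e^{B/2}$. The residues determine the true sums unless the batch has more than $10n/\delta$ episodes, which has probability at most $\delta/10$.

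### B. The Algorithm

The algorithm maintains a batch of which it stores only a few members. Before each query it replaces the forgotten members by new ones, while keeping all earlier answers exactly correct.

Fix $\Phi=\Phi_r$ and $t=(t_1,\dots,t_r)$, and let $S_b=\sum_{e\in D_b}\Phi(e)$. Lemma 4.3 constructs a set $\mathcal L$ of *light* episodes, which are those that may be forgotten. A *candidate* $D_b'$ is formed by reading a Poisson$(n_0)$ number of new episodes and keeping the light ones. To *exchange* group $b$ is to replace $D_b\cap\mathcal L$ by $D_b'$. This changes $S_b$ by
$$
y_b=\sum_{e\in D_b'}\Phi(e)-\sum_{e\in D_b\cap\mathcal L}\Phi(e).
$$

A *sweep* is defined as follows.

**Mode U.** Form a candidate for every group. Choose $I$ uniformly among the subsets of $\{1,\dots,q\}$ with $\sum_{b\in I}y_b=0$, and exchange the groups in $I$.

**Mode W.** For $b=1,\dots,q$ in turn, form a candidate. Let $\xi=(t-\sum_j w_jS_j)/\zeta$ and $z=(g,\xi)$. Let $u=(u^g,u^\xi)$ be the solution of least norm of
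$$
u^g_b=0,\qquad \sigma\sum_{j\ne b}u^g_jS_j+\zeta u^\xi=-w_by_b. \tag{3}
$$
With probability $\min\{1,\exp(\frac12\|z\|^2-\frac12\|z+u\|^2)\}$, exchange group $b$ and add $u^g$ to $g$.

> **Algorithm 1.** Let $J=\lceil 9\log(10qR/\delta)\rceil$.
> 1. Construct a light set $\mathcal L_1$ for $\Phi_1$. Read a batch and compute $t_1$.
> 2. For $r=1,\dots,R-1$:
>    - (a) Determine $\varphi_{r+1}$. Construct a light set $\mathcal L_{r+1}$ for $\Phi_{r+1}$ from new episodes.
>    - (b) Perform $J$ sweeps with $(\Phi_r,\mathcal L_r)$. Abort if some group is never exchanged.
>    - (c) Compute $t_{r+1}$ from the current batch.

### C. Discussion

At the start of round $r$, the algorithm holds each group's weight, its $\Phi_r$-sum, and its members outside $\mathcal L_r$. This suffices to compute $y_b$. While reading a candidate, it records the candidate's $\Phi_{r+1}$-sum and its members outside $\mathcal L_{r+1}$. An exchanged group consists of stored episodes and one candidate. Its $\Phi_{r+1}$-sum and its members outside $\mathcal L_{r+1}$ are therefore known, as the next round requires.

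Answering each query from an independent batch would not be enough. The answers would in general be consistent with no single data set, and an ill-conditioned solver can amplify the inconsistency.

## III. Assumptions and Main Results

### A. Preliminaries

**Lemma 3.1.** Suppose $\|\psi\|,|c|,|c_s|\le K$, and let $e$ have at most $\ell$ transitions. Then $f_e$ is $2\ell K^2$-Lipschitz, $\|f_e(0)\|\le2\ell K^2$, and
$$
\langle f_e(\theta)-f_e(\theta'),\theta-\theta'\rangle\le-(1-\beta)\sum_{i<\tau}\big(\psi(x_i)^{\mathsf T}(\theta-\theta')\big)^2 .
$$

**Lemma 3.2.** Let $0<\mu,\varepsilon\le1\le L_0$. Suppose $f:\mathbb R^d\to\mathbb R^d$ is $L_0$-Lipschitz, $\|f(0)\|\le L_0$, and $\langle f(\theta)-f(\theta'),\theta-\theta'\rangle\le-\mu\|\theta-\theta'\|^2$. A point within $\varepsilon$ of its root can be found in polynomial time from $O(d\log\frac{2dL_0}{\mu\varepsilon})$ evaluations of $f$. The evaluations are at points of norm at most $2L_0/\mu$, and each may have error $\kappa=\mu^2\varepsilon/(16L_0)$.

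### B. Assumptions & Main Results

The first theorem makes no assumption on $\mathcal D$, and episodes may be replaced by any i.i.d. data. In the upper bounds, numbers and operations are counted in real arithmetic.

**Theorem 3.3.** In either mode, for every query procedure and every $\mathcal D$, the answers produced by Algorithm 1 are within total variation distance $\delta$ of the answers on a stored batch. This remains true if the algorithm is aborted upon exceeding the following budgets:

1. $O(nR\log\frac{B}{\eta\delta})$ episodes read;
2. $\mathrm{poly}(B/\eta)$ episodes and numbers stored.

In mode W it uses $n\cdot\mathrm{poly}(B/\eta)$ operations and evaluations of the $\varphi_r$.

For optimal stopping we use two assumptions.

**Assumption A1.** Every episode has at most $\ell$ transitions.

**Assumption A2.** $\|\psi\|,|c|,|c_s|\le K$, where $K\ge1$.

**Theorem 3.4.** Suppose A1 and A2 hold. Let $n\ge1$, let $\lambda,\varepsilon,\eta,\delta\in(0,\frac12]$, and put
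$$
\Lambda=\log\frac{nd\ell KH}{\lambda\varepsilon\eta\delta}.
$$
In either mode there is a one-pass algorithm with the following properties.

1. It reads $O(nd\Lambda^2)$ episodes, and stores $\mathrm{poly}(d,\Lambda,1/\eta)$ episodes and numbers.
2. Its output $\theta$ can be coupled with a batch of Poisson$(n)$ episodes so that, with probability at least $1-\delta$, all weights lie in $[1-\eta,1+\eta]$ and
$$
\hat\Sigma\succeq\lambda I\quad\Longrightarrow\quad\|\theta-\hat\theta\|\le\varepsilon .
$$
3. In mode U, $\hat\theta$ is the unweighted least squares estimate. In mode W, the algorithm uses $n\ell\cdot\mathrm{poly}(d,\Lambda,1/\eta)$ operations.

For the converse, an *$M$-bit algorithm* retains at most $M$ bits between episodes. It may be randomized and time-dependent, and its computation is unrestricted. Let $\Sigma_\psi$ be the steady-state mean of $\psi\psi^{\mathsf T}$.

**Theorem 3.5.** There are absolute constants $c_0,C>0$ such that the following holds for all integers $L\ge8$ and $M\ge1$, and for $s\in\{1/L,1\}$. There exist an integer $n$ and a family of stopping problems on finite irreducible aperiodic chains, satisfying A1 and A2, with
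$$
d\le CLs^{-2}\log(LM),\qquad n,\ell,K,H\le(LM)^C(1+s)^{2L},
$$
and with these properties.

1. In each problem $Q^*=Q^{\theta^*}$, $d-1\le\|\theta^*\|^2\le d$, and $\Sigma_\psi$ has condition number at most $C$.
2. In each problem, with probability at least $0.9$, a batch of Poisson$(n)$ episodes gives $\|\hat\theta-\theta^*\|\le1/100$ for all weights in $[\frac12,\frac32]$.
3. Every $M$-bit algorithm that reads at most $c_0\,nL/\log L$ episodes has $\mathsf E\|\theta-\theta^*\|^2\ge\frac14\|\theta^*\|^2$ on some problem in the family.

### C. Scope of the Results

Fix an integer $j\ge1$ and take $M=L^{4j}$, so that $M\ge d^j$ for large $L$. With $s=1/L$ the horizon is polynomial in $d$, and the loss is $\Omega_j(d^{1/3}/\log^{4/3}d)$. Theorem 3.4 bounds the loss in this regime by $O_j(d\log^2d)$. With $s=1$ the lower bound rises to $\Omega_j(d/\log^2d)$, at a horizon of at most $2^{O(d)}$.

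The upper bounds count storage in episodes, so storage in transitions also grows with $\ell$. The polynomials have large degree, and Algorithm 1 is not proposed as a practical method. Mode U takes exponential time. We do not claim that the weighted and unweighted estimates are close on every problem.

## IV. Proof of Theorems 3.3 and 3.4

### A. Overview of the Proof

Consider the *ideal process*, which runs Algorithm 1 while storing everything and never aborting. We first show that its answers have exactly the right law. It then suffices to show that the real algorithm rarely aborts.

The difficulty is that $\Phi_r$ depends on the batch through earlier answers. We analyze a fixed $\Phi$ and obtain failure probabilities of $e^{-2B}$. Conditioning on the answers increases these by a factor of at most $e^B$.

### B. Analysis of the Sweeps

Let $\mathsf P$ be the law of a batch, and let $\mathsf P_t$ be its law given that the first $r$ answers are $t$. Call the episodes used to construct light sets *pilot data*. They may be regarded as drawn in advance.

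**Lemma 4.1.** For fixed $t$ and any fixed set $\mathcal L$, every step of a sweep preserves $\mathsf P_t$. Hence, given the pilot data, the current batch and the answers so far always have the same joint law in the ideal process as for a stored batch.

**Lemma 4.2.** With probability at least $1-\delta/10$, the answers satisfy $d\mathsf P_t/d\mathsf P\le e^B$ everywhere, for every $r\le R$.

**Lemma 4.3.** Fix $\Phi$. In either mode, a set $\mathcal L$ can be constructed in one pass from at most a Poisson$(n)$ number of episodes, storing $\mathrm{poly}(B/\eta)$ numbers. With probability at least $1-e^{-B}$ it is *admissible*, meaning:

1. $n_0\mathcal D(\mathcal L^c)\le3B^3$.
2. For each $b$ there is an exceptional event, determined by the batch and the candidates, whose probability is at most $e^{-2B}$ when the batch has law $\mathsf P$. Outside it, the step concerning group $b$ exchanges that group with probability at least $1/9$. In mode W this also requires $\|\xi\|^2\le B$.

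In mode W, the construction and the test of membership take polynomial time.

**Proof of Theorem 3.3.** Work in the ideal process. By Lemma 4.1 the answers are independent of the pilot data. All light sets are therefore admissible, except with probability $Re^{-B}$. Lemma 4.2 fails with probability at most $\delta/10$.

Condition on the pilot data and on answers $t$ for which the bound of Lemma 4.2 holds and the current light sets are admissible. Before every step the batch has law $\mathsf P_t$, so each exceptional event of Lemma 4.3 has probability at most $e^{-B}$.

Under $\mathsf P$, the number of members of a group or candidate outside an admissible set is Poisson with mean at most $3B^3$. It exceeds $9B^3$ with probability at most $e^{-2B}$, and hence at most $e^{-B}$ under $\mathsf P_t$.

In mode W, Lemma 4.1 shows that $\xi$ is unconditionally standard Gaussian at every step. Its dimension is at most $k$, so $\|\xi\|^2>B$ has probability at most $e^{-B/8}$.

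There are $O(RqJ)$ events of these three kinds. For large $A$ their total probability, together with $Re^{-B}$, is at most $\delta/10$. The probability that none occurs and yet some group survives $J$ sweeps is at most $Rq(8/9)^J\le\delta/10$.

The number of episodes read is dominated by a Poisson variable with mean $nR(J+2)$. It exceeds three times this mean with probability at most $e^{-J}\le\delta/10$. Reduction modulo an integer in mode U costs a further $\delta/10$.

Outside these events, Algorithm 1 stays within its budgets and agrees with the ideal process. In mode W each exchange solves the linear system (3), which gives the operation count. ∎

**Proof of Theorem 3.4.** Let $n_1=10n/\delta$, $L_0=3n_1\ell K^2$ and $\mu=(1-\beta)\lambda/2$. Suppose the batch has at most $n_1$ episodes, its weights lie in $[1-\eta,1+\eta]$, and $\hat\Sigma\succeq\lambda I$. By Lemma 3.1, the function $f=\sum_ew_ef_e$ satisfies the hypotheses of Lemma 3.2.

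Use the method of that lemma as the query procedure, truncated at $R=O(d\Lambda)$ rounds. The query at $\theta$ is $\varphi(e)=f_e(\theta)/F$, where $F=2\ell K^2(1+2L_0/\mu)$.

The evaluation error is at most $Fn_1\zeta\sqrt d$ in mode U. In mode W it is at most $F\zeta\sqrt{10k/\delta}$ in all rounds, except with probability $\delta/10$. Both bounds are below $\kappa$ for some $\zeta$ with $\log(1/\zeta)=O(\Lambda)$. Then $B=O(d^2\Lambda^2)$.

The batch exceeds $n_1$ episodes with probability at most $\delta/10$. Some weight leaves $[1-\eta,1+\eta]$ with probability at most $2qe^{-B/2}\le\delta/10$. Apply Theorem 3.3 with $\delta/2$, and couple the two sequences of answers optimally. ∎

This proof uses only the hypotheses of Lemma 3.2 and a bound on each term. It therefore applies to other strongly monotone Lipschitz estimating equations as well.

## V. Proof of Theorem 3.5

The hard problems encode a chain of linear inequalities. Each link is hidden among decoys, and can be recognized only after the preceding link has been seen.

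### A. The Model

Set
$$
p=\frac1{200L^5M},\quad T=\Big\lfloor \frac{L^2}{16}\Big\rfloor,\quad N=\frac{T}{8p},\quad \nu=300N,\quad m=\lceil10s^{-2}\log(100N)\rceil,
$$
$$
d=Lm+1,\qquad n=\Big\lceil\frac{3L}{p}\log(100L)\Big\rceil,\qquad H=\lceil10^9d^3\nu^2n(1+s)^{2L}\rceil .
$$
These satisfy the stated size bounds, and $N\ge c_0nL/\log L$.

A problem is indexed by $a=(a_1,\dots,a_L)$, with $a_j\in\{\pm1\}^m$. Let $a_0$ be the all-ones vector. Write the first $Lm$ coordinates of $\theta$ as $\vartheta=(\vartheta_1,\dots,\vartheta_L)$, and put $\vartheta_0=a_0$.

There are two kinds of constraint, both of the form $\langle\alpha,\vartheta\rangle\le h$. A *box constraint* states that one coordinate of $\vartheta$, or its negative, is at most $1$. The *link* $(j,u,v)$, with $1\le j\le L$ and $u,v\in\{\pm1\}^m$, states that
$$
1-\frac{\langle v,\vartheta_j\rangle}{m}\le(1+s)\Big(1-\frac{\langle u,\vartheta_{j-1}\rangle}{m}\Big). \tag{4}
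$$
In all cases $|\langle\alpha,a\rangle|\le3$ and $|h|\le3$.

To draw a random link, choose $j$ uniformly. With probability $p$, take the *true link* $(j,a_{j-1},a_j)$. Otherwise take a *decoy*, in which $(u,v)$ is uniform subject to (4) holding at $\vartheta=a$. By Hoeffding's inequality, the excluded pairs have probability at most $e^{-s^2m/10}\le1/(100N)$.

From $x^\bullet$ the chain stays put, draws a uniform box constraint, or draws a random link, each with probability $\frac13$. After a constraint is drawn, the state records it, and a clock runs through $i=H,H-1,\dots,0$. The chain then enters a payoff state $Y\in\{\pm\nu\}$ with mean $\langle\alpha,a\rangle/\beta$, and returns to $x^\bullet$.

| State | $\psi$ | $c$ | $c_s$ |
|---|---|---|---|
| $x^\bullet$ | $0$ | $\beta(4+\beta^H/2)/3$ |  $0$ |
| clock $H$ | $(\beta^H\alpha,0)$ | $0$ | $0$ for a box, $-4$ for a link |
| clock $i<H$ | $(\beta^i\alpha,0)$ | $0$ | $\beta^ih$ |
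| payoff $Y$ | $(0,\frac Y\nu\sqrt{H/d})$ | $Y$ | $\nu$ |

The state space consists of the reachable states. Every constraint drawn holds at $a$, so substitution in (1) gives $Q^*=Q^{\theta^*}$ with $\theta^*=(a,\nu\sqrt{d/H})$. Each coordinate of $a$ determines an optimal decision at clock $H$ of a box episode.

Box constraints have $\mathsf E\alpha\alpha^{\mathsf T}=I/(Lm)$. Links have $\mathsf E\alpha\alpha^{\mathsf T}\preceq(10/(Lm^2)+5p/m)I$. Since $\beta^H\ge\frac14$ and the mean episode length is of order $H$, all eigenvalues of $\Sigma_\psi$ are of order $1/d$. This proves part 1.

### B. The Least Squares Estimate

Each true link appears a Poisson number of times, with mean $np/(3L)\ge\log(100L)$. For each box constraint the mean is $n/(6Lm)\ge\log(200Lm)$. With probability at least $0.97$, all of them appear and the batch has at most $100n$ episodes. Assume this.

The last coordinate of (2) gives $\hat\theta_d=\theta^*_d$. Put $W=\sum_{i=1}^H\beta^{2i}\ge H/16$. The other coordinates of (2) say that $\hat\vartheta$ minimizes the convex function
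$$
\sum_ew_e\Big[W\big(\langle\alpha_e,\vartheta\rangle-h_e\big)_+^2+\big(\langle\alpha_e,\vartheta\rangle-\beta Y_e\big)^2\Big],
$$
where the sum is over episodes that draw a constraint. Its value at $a$ is at most $600n\nu^2$. Thus $\hat\vartheta$ violates each observed constraint by at most $\omega=140\nu\sqrt{n/H}$.

Let $\Delta_j=1-\langle a_j,\hat\vartheta_j\rangle/m$, so that $\Delta_0=0$. The true links give $\Delta_j\le(1+s)\Delta_{j-1}+\omega$, and hence $\Delta_j\le L(1+s)^L\omega$.

The numbers $1-a_{j,i}\hat\vartheta_{j,i}$ sum over $i$ to $m\Delta_j$. Each is at least $-\omega$, by the box constraints. Each therefore has absolute value at most $2mL(1+s)^L\omega$, and
$$
\|\hat\theta-\theta^*\|\le2d^{3/2}(1+s)^L\omega\le1/100 .
$$
This proves part 2.

### C. Algorithms with Bounded Memory

Draw $a$ uniformly and allow the algorithm $N$ episodes. Replace the payoff signs by fair coins, and the decoys by unconditioned uniform pairs. Each replacement costs at most $1/100$ in total variation.

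Condition on the algorithm's randomness, the episode types, the payoff signs and the box constraints. What remains is a deterministic $M$-bit algorithm that reads links. Extend the stream indefinitely, freezing the algorithm when its budget ends.

Let $\tau_1<\tau_2<\cdots$ be the positions of the true links, with $\tau_0=0$, and let $j_1,j_2,\dots$ be their layers. Define
$$
F_0=0,\qquad F_i=F_{i-1}+\mathbb 1\{j_i=F_{i-1}+1\}.
$$
Call occurrence $i$ *premature* if $j_i>F_{i-1}+1$. Form stream $i$ by replacing each premature occurrence among the first $i$ with an independent decoy in the same layer.

**Removing one occurrence.** Suppose occurrence $i$ is premature, and compare streams $i-1$ and $i$. Condition on the layers of all positions, the sequence $(j_r)$, all $\tau_r$ with $r\ne i$, the keys $a_0,\dots,a_{F_{i-1}}$, and the stream up to $\tau_{i-1}$.

The true links remaining in that prefix involve only the keys just fixed. Hence $Z=(a_{j_i-1},a_{j_i})$ is still uniform. The position $\tau_i$ is uniform among the $G_i$ positions of layer $j_i$ in $(\tau_{i-1},\tau_{i+1})$.

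In stream $i-1$, the pairs at these positions are thus i.i.d. uniform, and $Z$ is one of them chosen at random. Let $S$ be the memory state just before $\tau_{i+1}$. The mutual informations between $S$ and these independent pairs sum to at most $M$. By Pinsker's inequality, the law of $(Z,S)$ is within $\sqrt{M/(2G_i)}$ of the product of its marginals.

That product is the law of $(Z,S)$ in stream $i$. Given $(Z,S)$, the remaining keys and the rest of the stream have the same law in both cases. The same bound therefore holds for the joint law of $a$ and the output.

Counting only positions up to $\tau_i$ shows that $G_i$ dominates a geometric variable on $\{1,2,\dots\}$ with parameter $p'\le pL$. Splitting the expectation at $1/p'$ gives $\mathsf EG_i^{-1/2}\le3\sqrt{pL}$. The total cost of passing from stream $0$ to stream $T$ is at most
$$
3T\sqrt{MpL/2}\le1/100 .
$$

**The final stream.** By Markov's inequality, $\Pr(\tau_{T+1}\le N)\le\frac18$. Since $\mathsf EF_T\le T/L$, also $\Pr(F_T\ge L/2)\le\frac18$. These events are independent of $a$. Outside them, the output on stream $T$ is independent of at least half the keys.

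Clip the output coordinates to $[-1,1]$. This cannot increase the squared error in $a$, and bounds it by $4Lm$. Returning to the original process,
$$
\mathsf E\|\theta-\theta^*\|^2\ge\tfrac34\cdot\tfrac12Lm-\tfrac3{100}\cdot4Lm=0.255\,Lm\ge d/4 .
$$
Some $a$ attains at least this average, which proves part 3. ∎

*Remark.* On a stored batch containing every true link, $L$ queries recover $a$. Query $j$ sums $v$ over the links $(j,a_{j-1},v)$, all of which have $v=a_j$ by (4). The factor $R$ in Theorem 3.3 therefore cannot be reduced below order $R/\log R$.

## VI. Conclusion

In linear policy evaluation, a matrix holds everything that the least squares estimate needs. In optimal stopping, every summary of polynomial size can cost a polynomial factor in samples. Under A1 and A2, a factor $d$ times logarithms suffices, and the horizon enters only through those logarithms.

Three questions remain open. At polynomial horizon, the exponent of $d$ lies between $1/3$ and $1$. We do not know whether the unweighted estimate can be simulated in polynomial time. Finally, the upper bound has not been extended to chains without observable regeneration.

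## References

[1] S. Chen, A. M. Devraj, A. Bušić, S. Meyn. Zap Q-learning for optimal stopping time problems. arXiv:1904.11538, 2019.

[2] J. N. Tsitsiklis, B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automat. Control*, 1999.

[3] D. Choi, B. Van Roy. A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. *Discrete Event Dyn. Syst.*, 2006.

[4] H. Yu, D. P. Bertsekas. Q-learning algorithms for optimal stopping based on least squares. *European Control Conference*, 2007.

[5] S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.

[6] J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450.

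[7] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[8] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

[9] T. Li, G. Lan, A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.

[10] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[11] R. Raz. Fast learning requires good memory. *FOCS*, 2016.

[12] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.

[13] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.

[14] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.

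[15] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[16] P. Diaconis, B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.

[17] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 1992.

[18] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.

[19] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.

[20] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[21] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[22] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[23] A. Andoni, A. McGregor, K. Onak, R. Panigrahy. Better bounds for frequency moments in random-order streams. Preprint, 2008.

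[24] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Programming*, 1996.

[25] L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 1998.

[26] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

[27] W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

## Appendix

Below, $c_1$ and $C$ denote positive absolute constants independent of $A$. We repeatedly use the identity $\mathsf E\exp\sum_{e\in D_b}h(e)=\exp\big(n_0\mathsf E[\exp(h)-1]\big)$.

**Proof of Lemma 3.1.** Put $u_i=\psi(x_i)^{\mathsf T}(\theta-\theta')$. Since $\min(c_s,\cdot)$ is 1-Lipschitz, the inner product is at most $\sum_{i<\tau}(\beta|u_i||u_{i+1}|-u_i^2)$. Since $u_\tau=u_0$, the Cauchy–Schwarz inequality gives $\sum|u_i||u_{i+1}|\le\sum u_i^2$. The other two bounds follow term by term. ∎

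**Proof of Lemma 3.2.** We use Vaidya's cutting-plane method [24]. Suppose an unknown ball of radius $r_0$ lies in a known ball of radius $r_1$. Suppose also that at each query an oracle either halts or separates the query from the unknown ball. The method then causes a halt within $O(d\log(2dr_1/r_0))$ queries, in polynomial time.

Strong monotonicity gives a unique root $\hat\theta$, with $\|\hat\theta\|\le L_0/\mu$. Take the unknown ball to have center $\hat\theta$ and radius $r_0=\kappa/L_0$. Queries of norm above $r_1=2L_0/\mu$ are separated without evaluating $f$.

At any other query $\theta$, let $y$ be the approximate value of $f(\theta)$, and let $\Delta=\|\theta-\hat\theta\|$. If $\|y\|\le\mu\varepsilon/2$, halt. In that case $\Delta\le\|f(\theta)\|/\mu\le\varepsilon$.

Otherwise $\Delta\ge\mu\varepsilon/(4L_0)$, so $\kappa\le\mu\Delta/4$. Every $z$ in the unknown ball then satisfies
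$$
\langle y,z-\theta\rangle\ge\mu\Delta^2-\kappa\Delta-r_0(L_0\Delta+\kappa)\ge\mu\Delta^2-3\kappa\Delta>0 .
$$
Thus $y$ separates. ∎

**Proof of Lemma 4.1.** Fixing $t$ fixes $\Phi$. Under $\mathsf P$, the sets $D_b\cap\mathcal L$ and $D_b'$ are i.i.d. and independent of $D_b\setminus\mathcal L$.

In mode U, $\mathsf P_t$ is $\mathsf P$ conditioned on $\sum_bS_b=t$. Condition further on the episodes outside $\mathcal L$ and on the unordered pairs $\{D_b\cap\mathcal L,D_b'\}$. All ways of choosing one set from each pair that give total $t$ are equally likely. The sweep resamples from this conditional law.

In mode W, take as reference measure the law of the groups and the candidate, times Lebesgue measure for $g$. The density of $\mathsf P_t$, extended by the candidate, is proportional to $\exp(-\|z\|^2/2)$.

Consider the map that swaps $D_b\cap\mathcal L$ with $D_b'$ and adds $u^g$ to $g$. By (3), it sends $z$ to $z+u$. It fixes $w_b$ and the $S_j$ with $j\ne b$, and negates $y_b$, so it is an involution. It preserves the reference measure, because $u$ does not depend on the coordinates $g_j$, $j\ne b$, that it translates. Accepting with the Metropolis probability therefore gives detailed balance [25].

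The second assertion follows by induction on the steps. Given the pilot data, the light sets are functions of the answers, and step 2(c) generates the next answer with the correct conditional law. ∎

**Proof of Lemma 4.2.** Fix $r$. In mode U, $d\mathsf P_t/d\mathsf P\le1/\Pr(t)$. The answers with $\Pr(t)<e^{-B}$ have total probability at most $|G|e^{-B}\le\delta/(10R)$.

In mode W, let $\varpi$ be the density of $t$. The conditional density of $t$ given the batch is at most $\zeta^{-k}$, so $d\mathsf P_t/d\mathsf P\le\zeta^{-k}/\varpi(t)$.

Since $\mathsf E\|t\|_\infty\le2n+k$, we have $\|t\|_\infty\le r_1:=20R(2n+k)/\delta$ except with probability $\delta/(20R)$. Within this cube, the set where $\varpi<\zeta^{-k}e^{-B}$ has probability at most $(2r_1/\zeta)^ke^{-B}\le\delta/(20R)$. Sum over $r$. ∎

**Proof of Lemma 4.3, mode W.**

*Construction.* For a positive definite matrix $\Omega$, define
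$$
\mathcal L=\{\Phi^{\mathsf T}\Omega\Phi\le1\},\qquad V=n_0\mathsf E[\Phi\Phi^{\mathsf T}\mathbb 1_{\mathcal L}],\qquad \Psi=n_0\mathsf E\min(1,\Phi^{\mathsf T}\Omega\Phi).
$$
Call $v$ *normalized* if $v^{\mathsf T}\Omega^{-1}v=1$. For such $v$ we have $|v^{\mathsf T}\Phi|\le1$ on $\mathcal L$, and $v^{\mathsf T}Vv\le\Psi$.

Start from $\Omega=I/(nk)$, for which $\Psi\le1$. Read a Poisson$(B^3n_0)$ number of episodes, and form $\hat V=B^{-3}\sum\Phi\Phi^{\mathsf T}\mathbb 1_{\mathcal L}$. Look for a normalized $v$ with
$$
v^{\mathsf T}\hat Vv+\zeta^2\|v\|^2/q<\tfrac12 .
$$
This is a test of positive semidefiniteness. If such a $v$ exists, replace $\Omega$ by $\Omega+vv^{\mathsf T}$ and repeat with new episodes. Otherwise stop.

Each update doubles $\det\Omega$ and has $\|v\|^2\le q/\zeta^2$. After $i$ updates,
$$
2^i\le\big(nk(1+iq/\zeta^2)\big)^k .
$$
For large $A$ this fails at $i=B-1$, so there are fewer than $B-1$ updates. The total Poisson mean of the episodes read is at most $B^4n_0\le n$.

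Suppose $\Psi\le B$. For normalized $v$, the Poisson sum $v^{\mathsf T}\hat Vv$ has jumps at most $B^{-3}$ and variance at most $B^{-2}$. Bernstein's inequality and a $\frac14$-net of size at most $9^k$ give $|v^{\mathsf T}(\hat V-V)v|\le\frac14$ for all normalized $v$, except with probability $e^{-2B}$.

On this event an update raises $\Psi$ by at most $v^{\mathsf T}Vv\le1$. By induction, with probability at least $1-e^{-B}$, the final $\Omega$ satisfies
$$
\Psi\le B,\qquad v^{\mathsf T}Vv+\zeta^2\|v\|^2/q\ge\tfrac14\quad\text{for all normalized }v. \tag{5}
$$
Since $n_0\mathcal D(\mathcal L^c)\le\Psi$, part 1 follows.

*Exchange.* Let $\Gamma=\zeta^2I+\sigma^2\sum_{j\ne b}S_jS_j^{\mathsf T}$, so that $\|u\|^2=w_b^2\,y_b^{\mathsf T}\Gamma^{-1}y_b$. We bound $\Gamma$ below by the small-ball method [26].

Let $v$ be normalized. If $\zeta^2\|v\|^2\ge q/8$, then $v^{\mathsf T}\Gamma v\ge q/8$. Otherwise $v^{\mathsf T}Vv\ge\frac18$ by (5). Since $1-\cos x\ge x^2/3$ on $[-1,1]$,
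$$
|\mathsf E\exp(\mathrm i\,v^{\mathsf T}S_j)|\le\exp(-v^{\mathsf T}Vv/3)\le e^{-1/24}.
$$
Thus $\mathsf E[1-\cos(v^{\mathsf T}S_j)]\ge0.04$, which implies $\Pr(|v^{\mathsf T}S_j|>\frac15)\ge\frac1{100}$.

The sets $\{x:|v^{\mathsf T}x|>\frac15\}$ have VC dimension $O(k)$. By the Vapnik–Chervonenkis inequality, their empirical frequencies are all within $1/200$ of their probabilities, except with probability $e^{-c_1q}$. In that case
$$
\Gamma\succeq c_1\sigma^2q\,\Omega^{-1}.
$$

For normalized $v$,
$$
\mathsf E\exp(v^{\mathsf T}y_b)=\exp\big(n_0\mathsf E[(2\cosh(v^{\mathsf T}\Phi)-2)\mathbb 1_{\mathcal L}]\big)\le e^{2B}.
$$
A $\frac12$-net of size $5^k\le e^B$ gives $y_b^{\mathsf T}\Omega y_b\le(12B)^2$, except with probability $e^{-3B}$. Also $|w_b|\le4$, except with probability $2e^{-4B}$. Together these bounds give
$$
\|u\|^2\le CB^2/(\sigma^2q)\le C/B^2 .
$$

The vector $u$ is independent of $(g_j)_{j\ne b}$. Hence $|\langle g,u^g\rangle|\le3\sqrt B\|u\|$, except with probability $2e^{-4B}$. The exceptions listed have total probability at most $e^{-2B}$.

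If none occurs and $\|\xi\|^2\le B$, then $|\langle z,u\rangle|+\|u\|^2/2\le C/\sqrt B$. The exchange is then accepted with probability at least $\frac12$. ∎

**Proof of Lemma 4.3, mode U.**

*Construction.* Put $\gamma=B^{-2}$. Maintain a set $\mathcal A\subseteq G$, initially all of $G$, and let $\mathcal L=\{\Phi\in\mathcal A\}$. For a character $\chi$ of $G$, define
$$
\mathcal E(\chi)=n_0\mathsf E\big[|\chi(\Phi)-1|^2\mathbb 1_{\mathcal L}\big].
$$
If $y$ is the difference of the $\Phi$-sums of two independent candidates, then $\mathsf E\chi(y)=e^{-\mathcal E(\chi)}$.

Draw and store $B^{10}$ such differences. Call $\chi$ *quiet* if the average of $\operatorname{Re}\chi(y)$ is at least $1-2\gamma^2$. By Hoeffding's inequality, all these averages are accurate to $\gamma^2/2$, except with probability $e^{-2B}$. Then every $\chi$ with $\mathcal E(\chi)\le\gamma^2$ is quiet, and every quiet $\chi$ has $\mathcal E(\chi)\le3\gamma^2$.

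Suppose some quiet $\chi$ and some $a\in\mathcal A$ satisfy $|\chi(a)-1|>\gamma$. Replace $\mathcal A$ by $\mathcal A\cap\{|\chi-1|\le\gamma/B\}$, and repeat with new differences. Otherwise stop.

There are fewer than $B$ updates. To see this, suppose there were $B$, with pairs $(\chi_i,a_i)$. Then $|\chi_j(a_i)-1|\le\gamma/B$ for $j<i$. Take two different subsets of these characters, and let $i$ be the largest index at which they differ. The ratio of their products is not $1$ at $a_i$. This gives $2^B$ distinct characters, contradicting $|G|\le e^{B/2}$.

By Markov's inequality, each update increases $n_0\mathcal D(\mathcal L^c)$ by at most $3B^2$. This gives part 1. The set $\mathcal A$ is stored as its list of characters, and the total Poisson mean of the episodes read is at most $2B^{11}n_0\le n$. On termination,
$$
\mathcal E(\chi)\le\gamma^2\quad\Longrightarrow\quad|\chi(\Phi)-1|\le\gamma\ \text{ on }\mathcal L. \tag{6}
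$$

*Exchange.* We use a classical fact about absolutely convergent Fourier series [27, §2.6]. There are an absolute constant $\rho>0$ and coefficients $(m_j)_{j\in\mathbb Z}$ such that
$$
\sum_j|m_j|\le\tfrac18,\qquad \sum_jm_jx^j=1-x\quad\text{whenever }|x|=1,\ |x-1|\le\rho. \tag{7}
$$

Under $\mathsf P$, generate two independent light sets for each group $j$, and let $\bar y_j$ be the difference of their sums. A fair bit $\omega_j$ selects which set is in the batch. The sweep resamples these bits given $\sum_j\omega_j\bar y_j$.

Fix $b$. Split the other indices into $B^2$ blocks, each of size at least $B^6$. Let $Z_l$ be the sum of $\omega_j\bar y_j$ over block $l$. Let $p_l$ be its probability mass function given all the $\bar y_j$, and write $\hat p_l(\chi)=\sum_xp_l(x)\chi(x)$.

If $\mathcal E(\chi)>\gamma^2$, then
$$
\mathsf E|\hat p_l(\chi)|^2\le\Big(\frac{1+e^{-\gamma^2}}2\Big)^{B^6}\le e^{-B^2/4}.
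$$
If $\mathcal E(\chi)\le\gamma^2$, then $\chi(\bar y_b)=e^{\mathrm i\Theta}$, where $\Theta$ is a difference of two Poisson sums of the angles $\arg\chi(\Phi)$. By (6) these angles are at most $2\gamma$ in absolute value, and each sum has variance at most $4\gamma^2$. Thus $\mathsf E\exp(\pm\Theta/(2\gamma))\le e^2$.

Apply Markov's inequality in both cases and take a union bound. Except with probability $e^{-3B}$, every $\chi$ satisfies
$$
|\chi(\bar y_b)-1|\le\rho\qquad\text{or}\qquad\max_l|\hat p_l(\chi)|\le\frac1{24|G|}.
$$

Assume this, and let $a=\pm\bar y_b$. By (7), the function
$$
p_l-p_l(\cdot-a)-\sum_jm_j\,p_l(\cdot-ja)
$$
has all Fourier coefficients bounded by $1/(8|G|)$. Its $\ell^1$ norm is therefore at most $\frac18$, and so $\|p_l-p_l(\cdot-a)\|_1\le\frac14$.

Call block $l$ *good* if $p_l(Z_l+a)\ge p_l(Z_l)/2$. By the last bound, each block is good with probability at least $\frac34$, independently of the others. At least half of them are good, except with probability $e^{-B^2/8}$.

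Let $p_*$ be the mass function of $Z=\sum_lZ_l$. For every $x\in G$,
$$
p_*(x)\le e^{-B^2/8}+\frac2{B^2}\sum_l\Pr(l\text{ is good},\,Z=x)\le e^{-B^2/8}+4p_*(x+a).
$$
Except with probability $2|G|e^{-B^2/8}$, we have $p_*(Z)\ge2e^{-B^2/8}$. Then $p_*(Z\pm\bar y_b)\ge p_*(Z)/8$.

The sweep changes $\omega_b$ with probability $p_*(Z+a)/(p_*(Z)+p_*(Z+a))$, where the sign of $a$ is determined by $\omega_b$. This probability is at least $1/9$, and the exceptions have total probability at most $e^{-2B}$. ∎
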